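# SEMIPARAMETRIC KERNEL ESTIMATION WITHOUT TRIMMING: A SHARP CONDITION FOR DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

Two-step estimators with a kernel first stage customarily discard or downweight the observations at which the regressor density is small. We determine when this can be dispensed with. The data are stationary and strong mixing at rate $j^{-\beta}$, the $d$ regressors have tail exponent $q$, and the errors have tail exponent $s$. The first stage is a local polynomial fit with a smooth positive kernel. For kernels such as the logistic the regressor distribution is otherwise arbitrary, and for the Gaussian kernel we require a bounded density. Suppose that $1/\beta+d/q+4/s<1$, that the regression functions are sufficiently smooth, and that the bandwidth lies in a stated range. Then the untrimmed partially linear estimator is root-$n$ asymptotically normal, as are smooth two-step moment estimators after one twicing step. If the inequality fails, then for every bandwidth sequence with $h\to0$ and $nh^d\to\infty$ there is a process in the class for which the untrimmed partially linear estimator is not root-$n$ consistent.

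## 1. INTRODUCTION

A main purpose of uniform convergence rates for kernel regression is to justify semiparametric estimators, which evaluate the regression estimate at each observation. With this purpose in mind, Hansen (2008) obtained rates over expanding sets for strong mixing data with unbounded support. If $\delta_n$ is the smallest value of the regressor density on the set, his bounds contain the factor $\delta_n^{-1}$ for the Nadaraya–Watson estimator and $\delta_n^{-2}$ for the local linear estimator. Such bounds do not reach the whole sample. For $n$ independent standard normal regressors, an interval containing all of them has $\delta_n\le n^{-1+o(1)}$, and the bounds diverge.

The usual responses are to assume a density bounded away from zero, to trim (Robinson, 1988; Andrews, 1995; Escanciano, Jacho-Chávez, and Lewbel, 2014), or to weight by the density (Powell, Stock, and Stoker, 1989; Fan and Li, 1999). The first excludes even a Gaussian autoregression. The others introduce a tuning sequence or change the asymptotic variance or the estimand. The inverse density factor is still present in later uniform results for time series, such as Escanciano (2020, Cor. 2.1).

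We show that local polynomial estimates can be used at every observation, with no lower bound on the density, no smoothness of the density, and no condition on joint densities. What matters instead is a single inequality among the mixing exponent $\beta$ and the tail exponents $q$ of the regressors and $s$ of the errors:

$$
\frac1\beta+\frac dq+\frac4s<1. \tag{1}
$$

For smooth positive kernels, we find that the variance part of the in-sample mean squared error has exact worst-case order $(nh^d)^{-\kappa}$, where

$$
\kappa=\frac{1-2/s}{\Gamma},\qquad \Gamma=1+\frac1\beta+\frac dq. \tag{2}
$$

The same quantity, plus the squared bias, bounds the remainder in the linear expansion of a smooth two-step estimator. For the Gaussian kernel this second step uses a bounded density and loses a logarithmic factor. Inequality (1) says that $\kappa>1/2$. When it holds and the regression functions are smooth enough, we obtain root-$n$ normality without trimming or sample splitting. When it fails, no vanishing bandwidth with $nh^d\to\infty$ makes the untrimmed version of Robinson's estimator root-$n$ consistent throughout the class.

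The closest results that avoid lower bounds on the density concern independent data. Stone (1977) began the distribution-free theory of local averages, and Kohler, Krzyżak, and Walk (2009) obtained rates with unbounded regressors. Kohler (2002) proved universal consistency for a modified local polynomial estimator. Donald and Newey (1994) and Cattaneo, Jansson, and Newey (2018) treat the partially linear model by exploiting the fact that a series fit is a projection. These arguments condition on all the regressors, which is not possible when the regressors contain lagged responses. For dependent data, Chen and Liao (2015) study sieve first stages. We know of no earlier bound for local polynomials under mixing that is uniform over regressor distributions, and no earlier condition such as (1).

Our proof has two parts. A deterministic argument dominates the kernel smoother by a weighted sum of least squares projections. A probabilistic argument then bounds each projection without any assumption on its Gram matrix. The second part borrows the isotropic rescaling of Tyler (1987) and Forster (2002), applied on a subspace as in Diakonikolas, Kane, and Tzamos (2021), and a random sign device from Rio (2017, Ch. 1).

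Our bounds concern averages over the sample and are not sup-norm bounds. We do not treat compactly supported kernels, leave-one-out fits, or derivative estimates.

The first stage is studied in Section 2. Section 3 turns to moment estimators, the partially linear model, and the necessity of (1). All proofs are collected in the Appendix.

We write $|\cdot|$ for the Euclidean norm of a vector or matrix. For $u,v\in R^n$ we set $\langle u,v\rangle_n=u'v/n$ and $\|v\|_n^2=v'v/n$. A function on $R^d$ is identified with the vector of its values at $X_1,\dots,X_n$.

## 2. GENERAL RESULTS

### 2.1. The Smoother and a Stability Bound

Fix a degree $\ell\ge0$, and let $\mathcal P$ be the polynomials on $R^d$ of degree at most $\ell$. Given $X_1,\dots,X_n\in R^d$ and $v\in R^n$, define

$$
(Sv)_i=\pi_{X_i}(X_i),\qquad 
\pi_x\in\arg\min_{\pi\in\mathcal P}\sum_{j=1}^nK\Big(\frac{x-X_j}{\hat h}\Big)\big(v_j-\pi(X_j)\big)^2. \tag{3}
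$$

The cases $\ell=0$ and $\ell=1$ are the Nadaraya–Watson and local linear estimators. Our kernels are positive, so the fitted values are unique even when the coefficients are not. Thus $S$ is a well-defined $n\times n$ matrix.

Throughout, $A\ge1$ is a fixed constant. The bandwidth $\hat h$ may depend on the data in any way, provided that $h/A\le\hat h\le Ah$ for a nonrandom $h=h_n\in(0,1]$. We assume that $n\ge3$ and $nh^d\ge1$.

**Assumption 1.** The kernel $K:R^d\to(0,\infty)$ has $2d+2$ continuous derivatives. For $\nu=0$ or $\nu=1$, and all multi-indices $\gamma$ of order $|\gamma|\le 2d+2$,

$$
K(u)\le A\exp(-|u|^{1+\nu}/A),\qquad |\partial^\gamma K(u)|\le A(1+|u|)^{\nu|\gamma|}K(u).
$$

The Gaussian kernel has $\nu=1$. Products of logistic or hyperbolic secant densities have $\nu=0$.

Fix $p>0$. We call a measurable function $m$ *$p$-smooth with envelope $H$* if for each $x$ there is a $T_x\in\mathcal P$ such that

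$$
|m(y)-T_x(y)|\le H(y)\,|y-x|^p(1+|y-x|)^A\qquad\text{for all }y. \tag{4}
$$

For example, if the derivatives of order $\ell+1$ are continuous and $O((1+|x|)^b)$ with $0\le b\le A$, then (4) holds with $p=\ell+1$ and $H(y)=C(1+|y|)^b$. Neither $m$ nor its derivatives need be bounded.

In Theorems 1–4, $C$ depends only on $K,d,\ell,p,A$ and the exponents $\beta,q,s$, unless stated otherwise.

**THEOREM 1.** *Under Assumption 1, for all points $X_1,\dots,X_n$, all $v\in R^n$, and every $m$ that is $p$-smooth with envelope $H$,*

$$
\|Sv\|_n\le C\|v\|_n,\qquad \|Sm-m\|_n\le Ch^p\|H\|_n.
$$

A nearly singular local design can make the fitted coefficients arbitrarily large. Theorem 1 shows that it cannot do this to the fitted values.

### 2.2. A Variance Bound for Least Squares

Let $Z_i$ denote the full observation at time $i$, which includes $X_i$.

**Assumption 2.** The sequence $\{Z_i\}$ is strictly stationary with strong mixing coefficients $\alpha_j$. For finite $q>0$, $s>2$, and $\beta>s/(s-2)$,

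$$
\alpha_j\le Aj^{-\beta}\quad(j\ge1),\qquad P(|X_0|>t)\le At^{-q}\quad(t>0).
$$

We call a real sequence $e_i=e(Z_i)$ an *error* if

$$
\mathrm E(e_0\mid X_0)=0,\qquad P(|e_0|>t)\le At^{-s}\quad(t>0). \tag{5}
$$

The tail conditions are implied by bounds on the moments of order $q$ and $s$. Errors may be serially correlated, correlated with past and future regressors, and of unbounded conditional variance. The law of $X_i$ may be discrete, continuous, singular, or a mixture. With $\kappa$ as in (2), define

$$
\rho_n=(nh^d)^{-\kappa}.
$$

Partition $R^d$ into the cubes $Q_a=h(a+[0,1)^d)$, $a\in\mathbb Z^d$. For a nonrandom measurable $\phi:R^d\to R^k$, let $\Pi^\phi v$ be the fitted values from a separate least squares regression of $v_i$ on $\phi(X_i)$ in each cube.

**THEOREM 2.** *Under Assumption 2, every error $e$ satisfies*

$$
\mathrm E\|\Pi^\phi e\|_n^2\le C\rho_n,
$$

*where $C$ depends on $\phi$ only through $k$.*

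No moment, eigenvalue, or small-ball condition is placed on $\phi(X_i)$. This uniformity in $\phi$ is what removes the density from the later results.

### 2.3. Convergence over the Whole Sample

We call a real variable $V_i=V(Z_i)$ *regular* if $V_i=m_V(X_i)+e_{V,i}$, where $e_V$ is an error and $m_V$ is $p$-smooth with an envelope satisfying $\mathrm EH(X_0)^2\le A$. For the response $Y_i$ we write simply $m$ and $e$, and we set $\hat m=SY$.

**THEOREM 3.** *Under Assumptions 1 and 2, if $Y_i$ is regular then*

$$
\mathrm E\|\hat m-m\|_n^2\le C(h^{2p}+\rho_n).
$$

Theorem 7 shows that the order of $\rho_n$ cannot be reduced. The exponent has a simple explanation. The assumptions allow a fraction $\omega$ of the sample to lie at distance $\omega^{-1/q}$ from the origin, in spells of length $\omega^{-1/\beta}$, with errors of size $\omega^{-1/s}$. There are then about $n\omega^{1+1/\beta}$ spells spread over $\omega^{-d/q}h^{-d}$ windows. These numbers agree at $\omega=(nh^d)^{-1/\Gamma}$. Beyond that point a typical spell is alone in its window and its error is not averaged out, at a cost of $\omega^{1-2/s}=\rho_n$.

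### 2.4. Linear Expansions

A rate alone does not give a limit theory for the second stage. We also need to expand averages of the estimation error, with a remainder of the order of the *squared* error.

**Assumption 3.** Either $\nu=0$, or $X_0$ has a density bounded by $A$.

Define

$$
r_n=h^{2p}+(\ln n)^{\nu(d+1)}\rho_n,\qquad \tilde m=\hat m+S'(Y-\hat m). \tag{6}
$$

The estimator $\tilde m$ adds smoothed residuals to the fit. This is a form of twicing, whose value for semiparametric estimation was shown by Newey, Hsieh, and Robins (2004). We smooth the residuals with the transpose $S'$, which makes the correction work without any regularity of the design.

**THEOREM 4.** *Under Assumptions 1–3, let $Y_i$ and $D_i$ be regular and let $u$ be an error. Then*

$$
\mathrm E|\langle u,\hat m-m\rangle_n|\le Cr_n, \tag{7}
$$

$$
\mathrm E\|\tilde m-m\|_n^2\le Cr_n, \tag{8}
$$

$$
\mathrm E\big|\langle D,\tilde m-m\rangle_n-\langle m_D,e\rangle_n\big|\le Cr_n. \tag{9}
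$$

The term $\langle m_D,e\rangle_n$ is the first-stage adjustment of Newey (1994). The single estimate $\tilde m$ produces it for every regular $D_i$, and $m_D$ does not have to be estimated.

## 3. APPLICATIONS

### 3.1. Two-Step Moment Estimation

We use the bandwidth condition

$$
\sqrt n\,r_n\to0. \tag{10}
$$

Because $h\le1$, (10) implies (1). Conversely, if (1) holds and $p>d\kappa/(4\kappa-2)$, then (10) holds for $h=n^{-a}$ with any $a$ in the nonempty interval

$$
\frac1{4p}<a<\frac{2\kappa-1}{2d\kappa}.
$$

With geometric mixing and all moments finite, $\kappa$ can be taken arbitrarily close to one. The range then becomes $1/(4p)<a<1/(2d)$, which is the familiar one for densities bounded away from zero. As another example, take local linear regression with $d=1$, $p=2$, and $h\asymp n^{-1/5}$. Then (10) holds if $5/\beta+5/q+16/s<3$.

Now let $Y_i$ be a vector, and define $m,e,\hat m,\tilde m$ componentwise. The parameter $\theta_0$ satisfies $\mathrm E\psi(Z_0,\theta_0,m(X_0))=0$, where $\psi(z,\theta,y)$ has the same dimension as $\theta$. Put

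$$
D_i=\partial_y\psi(Z_i,\theta_0,m(X_i)),\qquad 
\psi_i^*=\psi(Z_i,\theta_0,m(X_i))+m_D(X_i)e_i.
$$

**Assumption 4.** The entries of $Y_i$ and $D_i$ are regular, and $P(|\psi_0^*|>t)\le At^{-s/2}$. The function $\psi$ is continuously differentiable in $(\theta,y)$, and $\partial_y\psi(z,\theta_0,\cdot)$ is Lipschitz with constant $A$. The matrix $G=\mathrm E\,\partial_\theta\psi(Z_0,\theta_0,m(X_0))$ exists and is nonsingular. For some $F$ with $\mathrm EF(Z_0)^2<\infty$, all $\theta$ near $\theta_0$, and all $v$,

$$
|\partial_\theta\psi(z,\theta,m(x)+v)-\partial_\theta\psi(z,\theta_0,m(x))|
\le F(z)^2|\theta-\theta_0|+F(z)|v|+A|v|^2.
$$

**THEOREM 5.** *Suppose that Assumptions 1–4 and (10) hold. With probability tending to one, the equation*

$$
\sum_{i=1}^n\psi(Z_i,\theta,\tilde m_i)=0
$$

*has a unique solution $\hat\theta$ in a fixed neighborhood of $\theta_0$. It satisfies*

$$
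\sqrt n(\hat\theta-\theta_0)=-G^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi_i^*+o_p(1)
\ \to_d\ N\big(0,G^{-1}\Omega (G^{-1})'\big),
$$

*where $\Omega=\sum_{j\in\mathbb Z}\mathrm E\psi_0^*\psi_j^{*\prime}$. If $m_D=0$, the same is true with $\hat m$ in place of $\tilde m$.*

The estimand and the influence function are those of the untrimmed, unweighted population moment. A simple example is $\theta_0=\mathrm Em(X_0)^2$, the building block of the nonparametric $R^2$. Here Assumption 4 holds, for a suitable $A$, if $Y_i$ is regular and $\mathrm E|Y_0|^s<\infty$.

### 3.2. Partially Linear Regression

Consider the model

$$
Y_i=W_i'\theta_0+g(X_i)+\varepsilon_i,\qquad \mathrm E(\varepsilon_i\mid W_i,X_i)=0. \tag{11}
$$

Both $W_i$ and $X_i$ may contain lags of $Y_i$. The estimator of Robinson (1988), with the trimming omitted, is

$$
\hat\theta=(W'MW)^{-1}W'MY,\qquad M=(I-S)'(I-S). \tag{12}
$$

Let $u_i=W_i-\mathrm E(W_i\mid X_i)$ and $\Phi=\mathrm Eu_0u_0'$.

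**THEOREM 6.** *Suppose that Assumptions 1–3 and (11) hold, that $g(X_i)+\varepsilon_i$ and the components of $W_i$ are regular, and that $\Phi$ is nonsingular. Under (10),*

$$
\sqrt n(\hat\theta-\theta_0)=\Phi^{-1}\frac1{\sqrt n}\sum_{i=1}^nu_i\varepsilon_i+o_p(1)
\ \to_d\ N(0,\Phi^{-1}\Omega\Phi^{-1}),
$$

*where $\Omega=\sum_{j\in\mathbb Z}\mathrm E(u_0u_j'\varepsilon_0\varepsilon_j)$.*

### 3.3. Necessity of the Condition

**THEOREM 7.** *Fix $d$, $\ell$, a kernel satisfying Assumption 1, and exponents $\beta,q,s$ as in Assumption 2. Let $\hat h=h\le1$ be any nonrandom sequence with $nh^d\to\infty$. There is a process, not depending on $n$, that satisfies all the conditions that Theorem 6 places on the data (for some $A$) and has the following properties. The density of $X_i$ is bounded, $W_i$ is scalar, $\theta_0=0$, and $g=m_W=m=0$. For some $c>0$,*

$$
\mathrm E\|\hat m-m\|_n^2\ge c\rho_n\quad\text{for all large }n, \tag{13}
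$$

*and the estimator (12) satisfies*

$$
\limsup_{n\to\infty}P\big(|\hat\theta-\theta_0|\ge c\rho_n\big)>0. \tag{14}
$$

*In particular, if (1) fails and $h\to0$, then $\sqrt n(\hat\theta-\theta_0)$ is not bounded in probability.*

The regression functions in this example vanish, so neither extra smoothness nor a higher degree $\ell$ removes the failure. When $1/\beta+4/s<1$ but (1) fails, the infeasible estimator that knows the regression functions is root-$n$ normal, so the failure is due to the first stage. The mechanism is the dynamic panel bias of Nickell (1981): on an isolated spell, the smoother acts as a fixed effect.

Theorem 7 concerns the variance term in (10). We make no necessity claim for the customary bias condition $nh^{4p}\to0$. Also, the regressor in the example is constant during a spell. The theorem therefore leaves open whether (1) can be relaxed when joint densities are bounded, as in condition (7) of Hansen (2008).

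## REFERENCES

Andrews, D.W.K. (1995) Nonparametric kernel estimation for semiparametric models. *Econometric Theory* 11, 560–596.

Brudnyi, Yu.A. & M.I. Ganzburg (1973) On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* 7, 345–356.

Cattaneo, M.D., M. Jansson, & W.K. Newey (2018) Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* 34, 277–301.

Chen, X. & Z. Liao (2015) Sieve semiparametric two-step GMM under weak dependence. *Journal of Econometrics* 189, 163–186.

Diakonikolas, I., D.M. Kane, & C. Tzamos (2021) Forster decomposition and learning halfspaces with noise. *Advances in Neural Information Processing Systems* 34.

Donald, S.G. & W.K. Newey (1994) Series estimation of semilinear models. *Journal of Multivariate Analysis* 50, 30–40.

Dümbgen, L. & D.E. Tyler (2005) On the breakdown properties of some multivariate M-functionals. *Scandinavian Journal of Statistics* 32, 247–264.

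Escanciano, J.C. (2020) Uniform rates for kernel estimators of weakly dependent data. arXiv:2005.09951.

Escanciano, J.C., D.T. Jacho-Chávez, & A. Lewbel (2014) Uniform convergence of weighted sums of non and semiparametric residuals for estimation and testing. *Journal of Econometrics* 178, 426–443.

Fan, Y. & Q. Li (1999) Root-$n$-consistent estimation of partially linear time series models. *Journal of Nonparametric Statistics* 11, 251–269.

Forster, J. (2002) A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65, 612–625.

Hansen, B.E. (2008) Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* 24, 726–748.

Ibragimov, I.A. (1962) Some limit theorems for stationary processes. *Theory of Probability and Its Applications* 7, 349–382.

Kohler, M. (2002) Universal consistency of local polynomial kernel regression estimates. *Annals of the Institute of Statistical Mathematics* 54, 879–899.

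Kohler, M., A. Krzyżak, & H. Walk (2009) Optimal global rates of convergence for nonparametric regression with unbounded data. *Journal of Statistical Planning and Inference* 139, 1286–1296.

Newey, W.K. (1994) The asymptotic variance of semiparametric estimators. *Econometrica* 62, 1349–1382.

Newey, W.K., F. Hsieh, & J.M. Robins (2004) Twicing kernels and a small bias property of semiparametric estimators. *Econometrica* 72, 947–962.

Nickell, S. (1981) Biases in dynamic models with fixed effects. *Econometrica* 49, 1417–1426.

O'Donnell, R. (2014) *Analysis of Boolean Functions*. Cambridge University Press.

Powell, J.L., J.H. Stock, & T.M. Stoker (1989) Semiparametric estimation of index coefficients. *Econometrica* 57, 1403–1430.

Rio, E. (1993) Covariance inequalities for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 29, 587–597.

Rio, E. (2017) *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

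Robinson, P.M. (1988) Root-$N$-consistent semiparametric regression. *Econometrica* 56, 931–954.

Stone, C.J. (1977) Consistent nonparametric regression. *Annals of Statistics* 5, 595–645.

Tyler, D.E. (1987) A distribution-free M-estimator of multivariate scatter. *Annals of Statistics* 15, 234–251.

## APPENDIX

We begin with two deterministic lemmas. The kernels $K(\cdot/t)$, $1/A\le t\le A$, satisfy Assumption 1 with common constants and have a common positive lower bound on $[-3,3]^d$. The lemmas use nothing else about the kernel, and their right-hand sides do not involve it. We may therefore absorb $\hat h/h$ into $K$ and write $\hat h=h$.

Let $\mathcal V\subset R^n$ be the space of value vectors of polynomials in $\mathcal P$. Set

$$
I_a=\{i:X_i\in Q_a\},\quad |v|_a^2=\sum_{i\in I_a}v_i^2,\quad Q_a^+=h(a+[-1,2]^d),\quad \mathsf D^\gamma=h^{|\gamma|}\partial^\gamma .
$$

Let $w_j(x)=K((x-X_j)/h)$ and $\|v\|_x^2=\sum_jw_j(x)v_j^2$. Let $P_x$ be the orthogonal projection onto $\mathcal V$ for this norm, so that $(Sv)_i=(P_{X_i}v)_i$.

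On the set $a+[-3,3]^d$, let $\underline K_a$ be the minimum of $K$ and let $\overline K_a$ be the maximum of $|\partial^\gamma K|$ over $|\gamma|\le2d+2$. Assumption 1 gives $|\nabla\ln K(u)|\le C(1+|u|)^\nu$. Hence, for some $c_0>0$,

$$
\overline K_a^2/\underline K_a\le C(1+|a|)^Ce^{C(1+|a|)^\nu}K(a)\le Ce^{-c_0|a|}. \tag{A.1}
$$

Also, because $\underline K_0>0$,

$$
|v|_a\le C\|v\|_x\qquad(x\in Q_a^+). \tag{A.2}
$$

For $\xi\in\mathbb Z^d$ let $\Pi_\xi=\Pi^\phi$, where $\phi$ lists the monomials of degree at most $\ell$ multiplied by $\cos(\xi'x/h)$ and by $\sin(\xi'x/h)$. Define

$$
N_a(v)=\sum_{\xi}\frac{|\Pi_\xi v|_a}{(1+|\xi|)^{d+1}},\qquad 
N(v)^2=\sum_aN_a(v)^2,\qquad 
\bar N_a(v)^2=\sum_be^{-c_0|a-b|}N_b(v)^2 .
$$

Each $\Pi_\xi$ acts as an orthogonal projection within each cube. By this and the Cauchy–Schwarz inequality,

$$
N_a(v)\le C|v|_a,\qquad \sum_a\bar N_a(v)^2\le CN(v)^2,\qquad N(v)^2\le C\sum_\xi\frac{|\Pi_\xi v|^2}{(1+|\xi|)^{d+1}}. \tag{A.3}
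$$

**LEMMA 1.** *Let $F:Q_a^+\to\mathcal V$ have $d+1$ continuous derivatives, with $|\mathsf D^\gamma F(x)|_a\le L$ for all $x$ and all $|\gamma|\le d+1$. Then for every $u\in R^n$,*

$$
\Big|\sum_{i\in I_a}u_iF_i(X_i)\Big|\le CL\,N_a(u).
$$

**Proof.** Fix a smooth $\chi$ that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. Expand $\chi(z-a)F(hz)$ in a Fourier series of period $2\pi$. For $\xi\ne0$, integrate by parts $d+1$ times in the coordinate in which $\xi$ is largest in absolute value. This gives the absolutely convergent representation

$$
F(x)=\sum_\xi\big\{F^{\xi,1}\cos(\xi'x/h)+F^{\xi,2}\sin(\xi'x/h)\big\},\qquad x\in Q_a,
$$

where $F^{\xi,1},F^{\xi,2}\in\mathcal V$ and $|F^{\xi,1}|_a+|F^{\xi,2}|_a\le CL(1+|\xi|)^{-d-1}$.

Consider the vector with entries $F_i^{\xi,1}\cos(\xi'X_i/h)+F_i^{\xi,2}\sin(\xi'X_i/h)$ for $i\in I_a$ and zero elsewhere. It lies in the range of $\Pi_\xi$. Its inner product with $u$ is therefore at most $CL(1+|\xi|)^{-d-1}|\Pi_\xi u|_a$ in absolute value. Now sum over $\xi$. ∎

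Let $C_1$ be a constant, to be chosen in the proof of Theorem 4. Call $Q_a$ *flat* if $\nu=1$ and some $\pi\in\mathcal P$ violates

$$
\sup_{x\in Q_a}\pi(x)^2\le C_1n^{2\ell}|\pi|_a^2. \tag{A.4}
$$

When $\nu=0$, no cube is flat. Put $\Lambda=(\ln n)^{\nu/2}$ and

$$
U_a(u)=\Lambda^{d+1}N_a(u)+|u|_a\,1(Q_a\text{ is flat}).
$$

**LEMMA 2.** *Under Assumption 1, for all $u,v\in R^n$ and all $a$,*

$$
|Sv|_a\le C\bar N_a(v), \tag{A.5}
$$

$$
\Big|\sum_{i\in I_a}u_i(Sv)_i\Big|\le CU_a(u)\bar N_a(v). \tag{A.6}
$$

**Proof.** Fix $x\in Q_a^+$, $\pi\in\mathcal V$, and $|\gamma|\le d+1$. In each cube $Q_b$, apply Lemma 1 to $F(y)=(\partial^\gamma K)((x-y)/h)\,\pi$. With the Cauchy–Schwarz inequality and (A.1), this yields

$$
\begin{aligned}
\Big|\sum_j\mathsf D^\gamma w_j(x)v_j\pi_j\Big|
&\le C\sum_b\overline K_{a-b}|\pi|_bN_b(v)\\
&\le C\bar N_a(v)\Big(\sum_b\underline K_{a-b}|\pi|_b^2\Big)^{1/2}
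\le C\bar N_a(v)\|\pi\|_x .
\end{aligned} \tag{A.7}
$$

Taking $\gamma=0$ and $\pi=P_xv$ shows that $\|P_xv\|_x\le C\bar N_a(v)$.

Let $\lambda_i$, $i\in I_a$, be the diagonal entries of the unweighted projection of $R^{I_a}$ onto the restrictions of $\mathcal V$. Then $\sum_i\lambda_i\le\dim\mathcal P$, and $\pi_i^2\le\lambda_i|\pi|_a^2$ for every $\pi\in\mathcal V$. By (A.2),

$$
(Sv)_i^2\le\lambda_i|P_{X_i}v|_a^2\le C\lambda_i\bar N_a(v)^2 .
$$

Summing over $i\in I_a$ proves (A.5). This also gives (A.6) for flat cubes.

Suppose now that $Q_a$ is not flat. We claim that for $x\in Q_a^+$, $\pi\in\mathcal V$, and $|\gamma|\le d+1$,

$$
\sum_j|\mathsf D^\gamma w_j(x)|\pi_j^2\le C\Lambda^{|\gamma|}\|\pi\|_x^2. \tag{A.8}
$$

If $\nu=0$, this is immediate from Assumption 1. If $\nu=1$, that assumption covers the terms with $|x-X_j|\le C_2\Lambda h$, for any constant $C_2$. For the other terms, equivalence of norms on $\mathcal P$ gives $|\pi(y)|\le C(1+|x-y|/h)^\ell\sup_{Q_a}|\pi|$. By (A.4), their sum is at most

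$$
Cn^{1+2\ell}|\pi|_a^2\sup_{t\ge C_2\Lambda}(1+t)^{d+1+2\ell}e^{-ct^2}.
$$

This is at most $C|\pi|_a^2$ when $C_2$ is large enough, and (A.2) completes the proof of (A.8).

Let $F(x)=P_xv$. This function has $d+1$ continuous derivatives, because the weighted Gram matrix of a basis of $\mathcal V$ is positive definite. For each fixed $\pi\in\mathcal V$,

$$
\sum_jw_j(x)F_j(x)\pi_j=\sum_jw_j(x)v_j\pi_j .
$$

Apply $\mathsf D^\gamma$ by Leibniz's rule, and then set $\pi=\mathsf D^\gamma F(x)\in\mathcal V$. Bound the right side by (A.7). Bound the terms on the left in which $w_j$ is differentiated by the Cauchy–Schwarz inequality and (A.8). The result is

$$
\|\mathsf D^\gamma F(x)\|_x\le C\bar N_a(v)+C\sum_{0\ne\gamma_1\le\gamma}\Lambda^{|\gamma_1|}\|\mathsf D^{\gamma-\gamma_1}F(x)\|_x .
$$

By induction and (A.2), $|\mathsf D^\gamma F(x)|_a\le C\Lambda^{|\gamma|}\bar N_a(v)$ for $|\gamma|\le d+1$. Since $(Sv)_i=F_i(X_i)$, Lemma 1 gives (A.6). ∎

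**Proof of Theorem 1.** By (A.5) and (A.3),

$$
|Sv|\le CN(v)\le C|v|, \tag{A.9}
$$

which is the first claim. For the second, let $v^a=m-T_{ha}$. Because $S$ reproduces polynomials,

$$
(Sm-m)_i=(Sv^a)_i-v_i^a. \tag{A.10}
$$

By (4) and $h\le1$, we have $|v^a|_b\le Ch^p(1+|a-b|)^{p+A}|H|_b$. Together with (A.3), this gives

$$
\sum_a\big\{\bar N_a(v^a)^2+|v^a|_a^2\big\}\le Ch^{2p}|H|^2. \tag{A.11}
$$

Use (A.10) and (A.5) on each $I_a$, and sum the squares with (A.11). ∎

For Theorem 2 it is convenient to have a regressor law without atoms. Let $\bar X_i$ consist of $X_i$ and an auxiliary uniform variable, where these variables are i.i.d. and independent of the data. The mixing coefficients are unchanged, and errors satisfy $\mathrm E(e_0\mid\bar X_0)=0$. Let $\mu$ be the law of $\bar X_0$. Sets and functions on $R^d$ are lifted to the enlarged space in the obvious way.

**LEMMA 3.** *Let $\mathcal B$ be a finite family of disjoint sets with total $\mu$-mass at most $w$, and let $|g_B|\le1_B$ for $B\in\mathcal B$. Under Assumption 2, for every error $e$,*

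$$
\sum_{B}\operatorname{Var}\Big(\sum_{i=1}^ng_B(\bar X_i)\Big)\le Cnw^{1-1/\beta},\qquad 
\sum_{B}\mathrm E\Big(\sum_{i=1}^ne_ig_B(\bar X_i)\Big)^2\le Cnw^{1-2/s-1/\beta}.
$$

**Proof.** Both exponents are positive, so we may assume that $w\le1$. The second sum is the average, over all choices of signs, of $\operatorname{Var}(\sum_ie_ig(\bar X_i))$ with $g=\sum_B\pm g_B$. For each choice, the upper quantile function of $|e_0g(\bar X_0)|$ satisfies $\mathcal Q(t)\le(A/t)^{1/s}1(t<w)$.

The inequality of Rio (1993) bounds the absolute covariance at lag $j$ by $2\int_0^{2\alpha_j}\mathcal Q(t)^2dt$. The variance is therefore at most

$$
Cn\Big(w^{1-2/s}+\sum_{j\ge1}\min(w,j^{-\beta})^{1-2/s}\Big)\le Cnw^{1-2/s-1/\beta},
$$

where we split the sum at $j=w^{-1/\beta}$ and used $\beta(1-2/s)>1$. The first bound follows in the same way from $\mathcal Q(t)\le1(t<w)$. ∎

The next lemma uses the existence theorem for Tyler's scatter functional (Dümbgen and Tyler, 2005), in the following form. Let $z$ be a nonzero random vector in an $r$-dimensional space, with $P(z\in V)<\dim V/r$ for every subspace $V$ with $0<\dim V<r$. Then there is a linear isomorphism $L$ onto $R^r$ such that $\mathrm E\{(Lz)(Lz)'/|Lz|^2\}=I_r/r$.

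**LEMMA 4.** *Let $\phi$ take values in $R^k\setminus\{0\}$, let $\eta=1/(2k)$, and let $\mu(B)>0$. There are a subset $B^\circ\subset B$ with $\mu(B^\circ)=\eta\mu(B)$, an integer $r\le k$, a linear map $T_B:R^k\to R^r$, and an $R^r$-valued function $g_B$ with $|g_B|\le1_B$, such that for all $\theta\in R^k$,*

$$
\theta'\phi=(T_B\theta)'g_B\ \text{ on }B^\circ,\qquad 
|\theta'\phi|\ge|(T_B\theta)'g_B|\ \text{ on }B,\qquad 
\int g_Bg_B'\,d\mu\ge\eta\mu(B)I_r .
$$

**Proof.** Let $V$ be a nonzero subspace of the smallest dimension $r$ for which $\mu(\phi\in V\mid B)\ge r/k$. One exists because $R^k$ qualifies. Put $B_1=B\cap\{\phi\in V\}$. By minimality, each proper nonzero subspace $V_1\subset V$ has $\mu(\phi\in V_1\mid B_1)<\dim V_1/r$. Hence there is an isomorphism $L:V\to R^r$ such that $y=L\phi$ satisfies

$$
\int_{B_1}\frac{yy'}{|y|^2}\,d\mu=\frac{\mu(B_1)}rI_r\ge2\eta\mu(B)I_r .
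$$

Since $\mu$ has no atoms, we can choose $t>0$ and $B^\circ\subset B_1$ of mass $\eta\mu(B)$ such that $|y|\le t$ on $B^\circ$ and $|y|\ge t$ on $B_1\setminus B^\circ$.

Set $g_B=y/\max(t,|y|)$ on $B_1$ and $g_B=0$ elsewhere. Define $T_B$ by $\theta'z=(T_B\theta)'Lz/t$ for $z\in V$. On $B_1$ we then have $\theta'\phi=\max(1,|y|/t)\,(T_B\theta)'g_B$, which gives the first two claims. For the third, $g_B=y/|y|$ on $B_1\setminus B^\circ$, and deleting $B^\circ$ from the integral above removes at most $\eta\mu(B)I_r$. ∎

**Proof of Theorem 2.** Appending a constant to $\phi$ enlarges the range of $\Pi^\phi$, so we may assume that $\phi$ never vanishes. Put

$$
\omega=(nh^d)^{-1/\Gamma},\qquad \tau=n^{-1}\omega^{-1/\beta}=h^d\omega^{1+d/q}.
$$

Then $\omega\le1$, $n\tau\ge1$, and $\rho_n=\omega^{1-2/s}$. At most $(4\omega^{-1/q}/h)^d$ cubes meet the ball of radius $\omega^{-1/q}$ about the origin, and the others have total mass at most $A\omega$. Thus

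$$
\sum_a\min(\mu(Q_a),\tau)\le C\omega. \tag{A.12}
$$

We cut each cube into nonrandom layers, set aside a small exceptional group of observations, and then bound the layers one scale at a time.

*Step 1: Layers.* In each cube, start with $B=Q_a$. As long as $\mu(B)\ge\tau$, apply Lemma 4 to $B$ and then replace $B$ with $B\setminus B^\circ$. This partitions the cube into finitely many layers $B^\circ$ and a remainder. By (A.12), the remainders have total mass at most $C\omega$.

Let $\varrho=(1-\eta)^{-1}$. For $j\ge0$, let $\mathcal B_j$ be the family of sets $B$ to which the lemma was applied and for which $\tau\varrho^j\le\mu(B)<\tau\varrho^{j+1}$. Each cube contributes at most one set to $\mathcal B_j$. So $\mathcal B_j$ is a finite disjoint family, and by (A.12) its total mass is at most $C\omega\varrho^j$.

*Step 2: Exceptional observations.* Define

$$
G_B=\sum_ig_B(\bar X_i)g_B(\bar X_i)',\qquad n_B=\sum_i1_B(\bar X_i),\qquad 
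\Xi_B=|G_B-\mathrm EG_B|+|n_B-\mathrm En_B| .
$$

Call $B$ *good* if $\Xi_B\le n\eta\mu(B)/2$, and *bad* otherwise. For a good $B\subset Q_a$, Lemma 4 gives

$$
|\theta'\phi|_a^2\ge(T_B\theta)'G_B(T_B\theta)\ge\tfrac12n\eta\mu(B)|T_B\theta|^2\qquad\text{for all }\theta. \tag{A.13}
$$

For a bad $B$ we have $n_B\le n\mu(B)+\Xi_B\le C\Xi_B^2/(n\mu(B))$. Applying Lemma 3 to each entry,

$$
\mathrm E\sum_{B\in\mathcal B_j\text{ bad}}n_B\le\frac{Cn(\omega\varrho^j)^{1-1/\beta}}{n\tau\varrho^j}=Cn\omega\varrho^{-j/\beta}.
$$

Let $\mathcal E$ be the set of $i\le n$ for which $\bar X_i$ lies in a remainder or in $B^\circ$ for a bad $B$. Summing over $j$ gives $\mathrm E(\#\mathcal E)\le Cn\omega$. With $t=\omega^{-1/s}$, condition (5) yields

$$
\mathrm E\sum_{i\in\mathcal E}e_i^2\le t^2\,\mathrm E(\#\mathcal E)+n\,\mathrm E\,e_0^21(|e_0|>t)\le Cn\rho_n. \tag{A.14}
$$

*Step 3: Good layers.* Define

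$$
\zeta_B=\sum_ie_ig_B(\bar X_i)1_{B^\circ}(\bar X_i),\qquad 
J_j^2=\frac1{n\tau\varrho^j}\sum_{B\in\mathcal B_j}|\zeta_B|^2 .
$$

Lemma 3 gives $\mathrm EJ_j^2\le Cn\rho_n\varrho^{-j/\beta}$.

Let $v$ be a unit vector in the range of $\Pi^\phi$, so that $v_i=\theta_a'\phi(X_i)$ on $I_a$. A layer $B^\circ\subset Q_a$ contributes $(T_B\theta_a)'\zeta_B$ to $e'v$. If $B\in\mathcal B_j$ is good, (A.13) bounds this by $C|v|_a|\zeta_B|(n\tau\varrho^j)^{-1/2}$. The members of $\mathcal B_j$ lie in distinct cubes, so the good ones contribute at most $CJ_j$ in total. Taking the supremum over $v$,

$$
|\Pi^\phi e|\le\Big(\sum_{i\in\mathcal E}e_i^2\Big)^{1/2}+C\sum_{j\ge0}J_j .
$$

Minkowski's inequality and (A.14) give $\mathrm E|\Pi^\phi e|^2\le Cn\rho_n$. ∎

**Proof of Theorem 3.** Theorem 2 applies to all the $\Pi_\xi$ with one constant. By (A.3), every error therefore satisfies

$$
\mathrm EN(e)^2\le Cn\rho_n. \tag{A.15}
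$$

Write $\hat m-m=Se+(Sm-m)$. The first term is bounded by (A.9) and (A.15), and the second by Theorem 1. ∎

**Proof of Theorem 4.** Let $U^2=\sum_aU_a(u)^2$. We first show that

$$
\mathrm EU^2\le Cnr_n. \tag{A.16}
$$

For $\nu=0$ this follows from (A.15). For $\nu=1$ we must also control the flat cubes. Carry out Steps 1 and 2 of the proof of Theorem 2 with $\phi$ equal to the vector of monomials of degree at most $\ell$.

If $I_a\not\subset\mathcal E$, then $Q_a$ contains a good set $B$. By Lemma 4, (A.13), and $n\mu(B)\ge1$, each $\pi=\theta'\phi$ satisfies $\pi^2\le|T_B\theta|^2\le(2/\eta)|\pi|_a^2$ on $B^\circ$. The set

$$
E_\pi=\{x\in Q_a:\pi(x)^2\le(2/\eta)|\pi|_a^2\}
$$

thus has $\mu$-mass at least $\eta/n$. By Assumption 3, its volume is at least $\eta/(An)$.

The Remez inequality of Brudnyi and Ganzburg (1973) states that

$$
\sup_Q|\pi|\le\big(4d\operatorname{vol}(Q)/\operatorname{vol}(E)\big)^\ell\sup_E|\pi|
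$$

for a convex body $Q$, a measurable $E\subset Q$ of positive volume, and $\pi\in\mathcal P$. Since $\operatorname{vol}(Q_a)\le1$, we obtain (A.4) with $C_1=(2/\eta)(4dA/\eta)^{2\ell}$. With this $C_1$, all observations in flat cubes belong to $\mathcal E$. Now (A.14) and (A.15), applied to $u$, prove (A.16).

Summing (A.6) over $a$ and using (A.3) gives $|u'Sv|\le CU\,N(v)\le CU|v|$ for every $v$. In particular,

$$
|u'Se|\le CU\,N(e),\qquad \mathrm E|S'u|^2\le Cnr_n. \tag{A.17}
$$

Let $\Delta=\hat m-m$, and let $f$ be the nonrandom function that equals $m-T_{ha}$ on $Q_a$. By (A.10),

$$
u'\Delta=u'Se+\sum_a\sum_{i\in I_a}u_i(Sv^a)_i-u'f .
$$

By (A.6) and (A.11), the middle term is at most $CUh^p|H|$ in absolute value. The vector $f$ lies in the range of $\Pi^f$, so $|u'f|\le Ch^p|H|\,|\Pi^fu|$. Apply the Cauchy–Schwarz inequality, (A.15)–(A.17), and Theorem 2 with $\phi=f$. This gives $\mathrm E|u'\Delta|\le Cnr_n$, which is (7).

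Next,

$$
\tilde m-m=\Delta+S'e-S'\Delta .
$$

The matrices $S'$ and $S$ have the same operator norm. So (8) follows from Theorems 1 and 3 and from (A.17) with $u=e$.

Finally, let $\Delta_D=SD-m_D$. Then

$$
D'(\tilde m-m)=D'\Delta+(m_D+\Delta_D)'(e-\Delta)=m_D'e+e_D'\Delta+e'\Delta_D-\Delta_D'\Delta .
$$

The second and third terms on the right are bounded by (7), and the fourth by Theorem 3. This proves (9). ∎

**Proof of Theorem 5.** Let $\Psi_n(\theta)=n^{-1}\sum_i\psi(Z_i,\theta,\tilde m_i)$. The Lipschitz condition gives

$$
\big|\psi(Z_i,\theta_0,\tilde m_i)-\psi(Z_i,\theta_0,m(X_i))-D_i(\tilde m_i-m(X_i))\big|\le A|\tilde m_i-m(X_i)|^2 .
$$

Applying (8) and (9) to each entry,

$$
\Psi_n(\theta_0)=\frac1n\sum_i\psi_i^*+O_p(r_n). \tag{A.18}
$$

Condition (10) implies (1), and so $\beta(1-4/s)>1$. Hence there is a $t\in(2,s/2)$ with $\mathrm E|\psi_0^*|^t<\infty$ and $\sum_j\alpha_j^{1-2/t}<\infty$. Also $\mathrm E\psi_0^*=0$. These are the conditions of the central limit theorem of Ibragimov (1962), and therefore $n^{-1/2}\sum_i\psi_i^*\to_dN(0,\Omega)$.

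By Assumption 4, (8), and the ergodic theorem, uniformly for $\theta$ near $\theta_0$,

$$
|\partial_\theta\Psi_n(\theta)-G|\le|\theta-\theta_0|\,\mathrm EF(Z_0)^2+o_p(1). \tag{A.19}
$$

With probability tending to one, $\theta\mapsto\theta-G^{-1}\Psi_n(\theta)$ therefore maps a small fixed closed ball around $\theta_0$ into itself and has Lipschitz constant at most $1/2$. Its unique fixed point satisfies $|\hat\theta-\theta_0|\le2|G^{-1}\Psi_n(\theta_0)|=O_p(n^{-1/2})$. Integrating (A.19) along the segment from $\theta_0$ to $\hat\theta$ and using (A.18) gives the expansion.

If $m_D=0$, the entries of $D_i$ are errors. The same argument then applies to $\hat m$, with Theorem 3 and (7) in place of (8) and (9). ∎

**Proof of Theorem 6.** For regular $V$ and $D$, write $(I-S)V=e_V-\Delta_V$ and $(I-S)D=e_D-\Delta_D$. By Theorem 3 and (7),

$$
n^{-1}D'MV=\langle e_D,e_V\rangle_n+O_p(r_n).
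$$

It follows that $n^{-1}W'MW\to_p\Phi$ and

$$
n^{-1}W'M(Y-W\theta_0)=\frac1n\sum_iu_i\varepsilon_i+O_p(r_n).
$$

The variables $u_i\varepsilon_i$ have mean zero, and $P(|u_0\varepsilon_0|>t)\le Ct^{-s/2}$ by (5). The central limit theorem applies as in the previous proof. ∎

**Proof of Theorem 7.** We construct a family of processes indexed by a sign sequence $\eta=(\eta_j)_{j\ge0}$, and choose $\eta$ at the end. The notation introduced here is local to this proof.

*Step 1: Construction.* For $j\ge0$ put

$$
L_j=\lceil2^{j/\beta}\rceil,\qquad R_j=2^{j/q},\qquad\sigma_j=2^{j/s},\qquad p_j=2^{-j}/L_j .
$$

A *spell* $b=(j,t)$, $t\in\mathbb Z$, has level $j$ and covers the times $t,\dots,t+L_j-1$. It is active with probability $p_j$. It carries a location $x_b$, uniform on $[R_j,2R_j]^d$, and two fair signs $\tau_b,\xi_b$. Each time $i$ carries a fair sign $\zeta_i$. All these variables are independent.

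Spells of level zero are always active, and each time is almost surely covered by finitely many active spells. Assign time $i$ to the active covering spell of highest level, breaking ties by the latest start. If that spell is $b=(j,t)$, set

$$
X_i=x_b,\qquad 
W_i=\sigma_j\frac{(1+\tau_b)\xi_b+(1-\tau_b)\zeta_i}2,\qquad 
Y_i=\eta_j\tau_bW_i .
$$

The process is strictly stationary. The level $J_i$ assigned to time $i$ satisfies

$$
2^{-j-2}\le P(J_i=j)\le2^{-j}\qquad(j\ge1). \tag{A.20}
$$

For the lower bound, some active spell of level $j$ covers $i$ with probability at least $1-\exp(-2^{-j})\ge2^{-j-1}$. Independently, no higher active spell does so with probability at least $1/2$. The upper bound gives the required tails for $X_i$, $W_i$, and $Y_i$. The density of $X_i$ is at most one.

Let $\mathcal D$ be the $\sigma$-field generated by the activity indicators and the locations. Given $\mathcal D$, the variables $W_i/\sigma_{J_i}$ and $\tau_b$ are independent fair signs. Hence $\mathrm E(W_i\mid X_i)=0$, $\mathrm E(Y_i\mid W_i,X_i)=0$, and $\mathrm EW_i^2\ge1$.

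To check mixing, rebuild the process at times $i\ge l\ge1$ using only the spells that start after time zero. The rebuilt variables are independent of $\{Z_i:i\le0\}$. They differ from the original ones only if some active spell covers both $0$ and $l$. Thus

$$
\alpha_l\le2\sum_{j:L_j>l}2^{-j}\le Cl^{-\beta}.
$$

*Step 2: The critical level.* Fix a small $\epsilon\in(0,1)$. Let $j=j_n$ be the smallest integer with $nh^d2^{-j\Gamma}\le\epsilon$. Then $j\to\infty$ and, for some $c_\epsilon>0$,

$$
2^{-j}\sigma_j^2\ge c_\epsilon\rho_n,\qquad 
c_\epsilon\le np_j(h/R_j)^d\le\epsilon,\qquad 
R_j/h\ge n^{1/(q\Gamma)}. \tag{A.21}
$$

The last bound uses $d<q\Gamma$ and $h\le1$. It follows that $np_j\to\infty$, so $L_j\le n$ for large $n$, and that $a_n:=n2^{-j}\to\infty$.

Let $V_b$ be the set of times in $\{1,\dots,n\}$ assigned to $b$, let $n_b$ be its size, and let $\iota_b\in R^n$ be its indicator. Sums over spells are restricted to those with $n_b>0$. Define

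$$
N_n=\sum_{b\text{ of level }j}n_b,\qquad B_n=\sum_{b\text{ of level }j}|(I-S)\iota_b|^2 .
$$

Let $A_n$ be the number of active spells of level $j$ that meet $\{1,\dots,n\}$.

*Step 3: The smoother nearly reproduces these spells.* At $x=x_b$, compare $P_x\iota_b$ with the constant polynomial one. At $x=x_{b'}$, $b'\ne b$, use $\|P_x\iota_b\|_x\le\|\iota_b\|_x$. These give, respectively,

$$
K(0)\sum_{i\in V_b}\big(1-(S\iota_b)_i\big)^2\le\sum_{b'\ne b}n_{b'}K\Big(\frac{x_b-x_{b'}}h\Big),
$$

$$
K(0)\sum_{i\in V_{b'}}(S\iota_b)_i^2\le n_bK\Big(\frac{x_{b'}-x_b}h\Big).
$$

Therefore

$$
B_n\le C\sum_{b\text{ of level }j}\ \sum_{b'\ne b}(n_b+n_{b'})\,e^{-c|x_b-x_{b'}|/h}. \tag{A.22}
$$

If $b'$ has level $j'\le j-2q$, then $|x_b-x_{b'}|\ge R_j/2$. By (A.21), such pairs contribute at most $Cn^2e^{-cR_j/(2h)}=o(1)$.

For the other pairs, averaging over $x_b$ bounds the exponential factor by $C(h/R_j)^d$. Bound $n_b$ by the activity indicator of $b$ times the number of sample times that $b$ covers, and do the same for $n_{b'}$. At level $j'$, these bounds have expected sum $n2^{-j'}$, and the expected number of active spells meeting the sample is at most $np_{j'}+2^{-j'}$. Summed over $j'>j-2q$, these two quantities are at most $Ca_n$ and $Cnp_j$. Distinct spells are independent, so (A.21) and (A.22) give

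$$
\mathrm EB_n\le Ca_n\,np_j(h/R_j)^d+o(1)\le C\epsilon a_n+o(1),
$$

where $C$ does not depend on $\epsilon$.

The variable $A_n$ is binomial with mean at most $2np_j=o(a_n)$. Since $N_n\le L_jA_n$, we have $\mathrm EN_n^2\le6a_n^2$ for large $n$. By (A.20), $\mathrm EN_n\ge a_n/4$. The Paley–Zygmund inequality gives $P(N_n\ge a_n/8)\ge1/384$. By Markov's inequality, we can now fix $\epsilon$ so that the event

$$
\mathcal A_n=\{N_n\ge a_n/8,\ A_n+B_n\le a_n/32\}\in\mathcal D
$$

has probability at least $1/400$ for all large $n$.

*Step 4: Proof of (13).* Given $\mathcal D$, responses in different spells are uncorrelated. Within a spell of level $j'$, they have variance $\sigma_{j'}^2$ and covariance $\sigma_{j'}^2/2$. Also $|S\iota_b|^2\ge n_b/2-|(I-S)\iota_b|^2$. Hence, on $\mathcal A_n$ and for every $\eta$,

$$
\mathrm E(|SY|^2\mid\mathcal D)\ge\tfrac12\sigma_j^2\sum_{b\text{ of level }j}|S\iota_b|^2
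\ge\tfrac12\sigma_j^2(N_n/2-B_n)\ge\sigma_j^2a_n/64 .
$$

With (A.21), this proves (13).

*Step 5: Proof of (14).* For the moment, let the $\eta_{j'}$ be independent fair signs, independent of everything else. Put $T=W'MY$. The expectation $\mathrm E(W_iY_{i'}\mid\mathcal D,\eta)$ equals $\eta_{j'}\sigma_{j'}^2/2$ if $i\ne i'$ belong to the same spell of level $j'$, and equals zero otherwise. Thus

$$
\mathrm E(\eta_jT\mid\mathcal D)=\tfrac12\sigma_j^2\sum_{b\text{ of level }j}\Big(\iota_b'M\iota_b-\sum_{i\in V_b}M_{ii}\Big).
$$

The regressor is constant on $V_b$, so $S$ annihilates every vector that is supported on $V_b$ and sums to zero. Compute the trace in an orthonormal basis consisting of $\iota_b/\sqrt{n_b}$ and $n_b-1$ such vectors. This gives

$$
\sum_{i\in V_b}M_{ii}=n_b-1+|(I-S)\iota_b|^2/n_b .
$$

On $\mathcal A_n$, therefore,

$$
\mathrm E(T^2\mid\mathcal D)^{1/2}\ge-\mathrm E(\eta_jT\mid\mathcal D)\ge\tfrac12\sigma_j^2(N_n-A_n-B_n)\ge cn\rho_n .
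$$

Given $\mathcal D$, the variable $T$ is a polynomial of degree at most five in finitely many independent fair signs. Bonami's lemma (O'Donnell, 2014, Ch. 9) states that a polynomial $f$ of degree $k$ in such signs has $\mathrm Ef^4\le9^k(\mathrm Ef^2)^2$. The Paley–Zygmund inequality, applied to $T^2$, then gives constants $c_1,c_2>0$ with

$$
P(|T|\ge c_1n\rho_n)\ge c_2\qquad\text{for all large }n.
$$

By Theorem 1, $\mathrm E(W'MW)\le Cn$, so $P(W'MW>C_3n)\le c_2/2$ for a large constant $C_3$. Since $\hat\theta=T/(W'MW)$, and the denominator is positive whenever $T\ne0$,

$$
P\big(|\hat\theta|\ge c_1\rho_n/C_3\big)\ge c_2/2\qquad\text{for all large }n.
$$

This probability is an average over $\eta$. By the reverse Fatou lemma, some fixed sequence $\eta$ satisfies (14).

Finally, if (1) fails then $\kappa\le1/2$, so $\sqrt n\,\rho_n\ge h^{-d/2}$. This diverges when $h\to0$, which proves the last statement. ∎
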